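# ON THE EXACT DISTRIBUTION OF WALD'S CLASSIFICATION STATISTIC FOR TWO NORMAL POPULATIONS WITH UNEQUAL COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** An applicant or a patient is often assigned to one of two groups by a linear function of $p$ measurements. The coefficients of this function are computed from past samples of the two groups, whose covariances are pooled. The practice is common even when the groups differ in dispersion, since small samples seldom support two separate estimates. To know how often the procedure errs, one needs the sampling distribution of the classification statistic.

Wald[1] expressed this statistic through three variates $m_1,m_2,m_3$. For normal populations with a common covariance matrix he found their joint density, apart from a constant and the expected value of a power of a determinant. In this paper the assumption of a common covariance matrix is removed.

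We obtain the joint density of the same three variates for any two nonsingular normal populations, provided that $2\le p\le n$, where $n$ is the pooled number of degrees of freedom, and that each sample has at least two members. The density is given by an explicit differential operator applied to an average of an elementary function (Theorem 1). The order of the operator grows with $n-p$. The average, however, is over at most three variables if $n-p$ is even and at most five if $n-p$ is odd, whatever the values of $n$ and $p$.

We also approximate the density by a fixed weight times a polynomial, with an explicit and geometrically decreasing error bound. The number of arithmetic operations needed for accuracy $\epsilon$ is polynomial in $n$, $\log(1/\epsilon)$, a ratio of variances and a noncentrality parameter (Theorem 2). The same method gives the distribution function of the sample Mahalanobis distance and of the Behrens–Fisher statistic (Theorem 3).

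[1] A. Wald, "On a statistical problem arising in the classification of an individual into one of two groups," *Annals of Math. Stat.*, Vol. 15 (1944), pp. 145–162.

**2. Statement of the problem.** Let $\pi_1,\pi_2$ be $p$-variate normal populations with mean vectors $\mu,\nu$ and arbitrary positive definite covariance matrices $\Sigma_1,\Sigma_2$. Independent samples of sizes $N_1,N_2\ge2$ have means $\bar x,\bar y$ and pooled covariance matrix $S$. Put $n_k=N_k-1$ and $n=n_1+n_2$. We assume throughout that $2\le p\le n$.

A further independent observation $z$ comes from $\pi_1$ or $\pi_2$. The statistics of Wald and Anderson[2] are

$$U=z'S^{-1}(\bar y-\bar x),\qquad W=\big(z-\tfrac12(\bar x+\bar y)\big)'S^{-1}(\bar y-\bar x).\tag{1}$$

Both are invariant under nonsingular linear transformations. We may therefore take $\Sigma_1=I$ and $\Sigma_2=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with all $\lambda_j>0$. Writing $\mathcal W$ for the Wishart distribution, we have

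$$nS=A=A_1+A_2,\qquad A_1\sim\mathcal W_p(n_1,I),\quad A_2\sim\mathcal W_p(n_2,\Lambda),\tag{2}$$

where $A_1$ and $A_2$ are independent. Either of them may be singular.

Let $X$ be a $p\times2$ matrix, independent of $A$, with independent normal rows. Denote the mean of the $j$-th row by $\alpha_j'$ and its covariance matrix by $C_j$. Unless otherwise stated, every $C_j$ is positive definite. These assumptions hold whenever the columns of $X$ are two linearly independent combinations of $z,\bar x,\bar y$. Define

$$F=X'A^{-1}X,\qquad M=\begin{pmatrix}m_1&m_3\\ m_3&m_2\end{pmatrix}=F(I+F)^{-1},\qquad V=nF_{12}.\tag{3}$$

Since $F=(I-M)^{-1}-I$, we have Wald's expression

$$V=\frac{n\,m_3}{(1-m_1)(1-m_2)-m_3^2}.\tag{4}$$

Both statistics (1) are special cases of $V$. The studentized statistic in Wald's large-sample critical region is also a function of $M$, being $\sqrt n\,F_{12}/\sqrt{F_{22}}$ for $X=(z-\bar x,\ \bar y-\bar x)$. Our problem is to find the distribution of $M$.

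We write $|B|$ for the determinant of $B$. Inequalities between symmetric matrices refer to their quadratic forms. A symmetric $2\times2$ matrix is identified with its three entries as in (3), and densities refer to $dm_1\,dm_2\,dm_3$. The compact convex set $0\le M\le I$ is denoted by $\mathfrak M$. With probability one $M$ lies in its interior.

[2] T. W. Anderson, "Classification by multivariate analysis," *Psychometrika*, Vol. 16 (1951), pp. 31–50.

**3. Earlier results concerning the statistic V.** Wald's theorem treats the case $\lambda_j=1$, $C_j=I$. Anderson and Sitgreaves[3] evaluated the expected value in it when the columns of $X$ have proportional means. For general means it is a confluent hypergeometric function of matrix argument.[4] Bowker, and more recently Bodnar, Mazur, Ngailo and Parolya,[5] represented $W$ through a fixed number of standard variates. These results require $A$ to be a Wishart matrix, which it is not when $\Sigma_1\ne\Sigma_2$.

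For unequal covariance matrices, Chikuse[6] expressed the distributions of several matrix variates of discriminant analysis in invariant polynomials of two matrix arguments. Exact expressions for the Behrens–Fisher statistic were given by Hsu in one dimension and by Nel, van der Merwe and Moser in general. Qiu and Zhang bounded its null distribution for proportional covariance matrices.[7] McFarland and Richards[8] found a stochastic representation of the quadratic discriminant function, in which the two Wishart matrices are inverted separately. Here it is their sum that is inverted. We know of no earlier formula for the density of $M$, for arbitrary $\Sigma_1$ and $\Sigma_2$, in which the number of integrations is independent of $p$ and $n$.

Three devices used below are borrowed. The exchange of a large Wishart matrix for matrices of order two, through a Gaussian integral, comes from the supersymmetry method for eigenvalue densities,[9] although no anticommuting variables will be needed. The inversion of a fractional integral over a cone by the wave operator is due to M. Riesz and Gårding.[10] The expansion about a scalar matrix in Lemma 6 follows a familiar method for quadratic forms.[11] The main new step is Lemma 2, which leads to the identity of Lemma 5.

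[3] R. Sitgreaves, "On the distribution of two random matrices used in classification procedures," *Annals of Math. Stat.*, Vol. 23 (1952), pp. 263–270.

[4] C. S. Herz, *Annals of Math.*, Vol. 61 (1955); A. G. Constantine, *Annals of Math. Stat.*, Vol. 34 (1963).

[5] A. H. Bowker, in *Studies in Item Analysis and Prediction*, Stanford, 1961; T. Bodnar, S. Mazur, E. Ngailo and N. Parolya, "Discriminant analysis in small and large dimensions," arXiv:1705.02826.

[6] Y. Chikuse, *Annals of Stat.*, Vol. 9 (1981), pp. 401–407.

[7] P. L. Hsu, *Stat. Res. Mem.*, Vol. 2 (1938); D. G. Nel, C. A. van der Merwe and B. K. Moser, *Comm. Stat. Theory Methods*, Vol. 19 (1990); Y. Qiu and L. Zhang, arXiv:1712.10099.

[8] H. R. McFarland and D. St. P. Richards, *J. Multivariate Anal.*, Vol. 82 (2002).

[9] C. Recher, M. Kieburg, T. Guhr and M. R. Zirnbauer, arXiv:1012.1234. For eigenvalue problems with two Wishart matrices see T. Wirtz, D. Waltner, M. Kieburg and S. Kumar, arXiv:1505.00675, and G. Akemann, T. Checinski and M. Kieburg, arXiv:1509.03466.

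[10] M. Riesz, *Acta Math.*, Vol. 81 (1949); L. Gårding, *Annals of Math.*, Vol. 48 (1947).

[11] H. Robbins and E. J. G. Pitman, *Annals of Math. Stat.*, Vol. 20 (1949); H. Ruben, *ibid.*, Vol. 33 (1962).

**4. Reduction of the problem to matrices of order two.** In this section the $C_j$ are allowed to be singular.

Let $(u,v)$ be a uniformly distributed pair of orthonormal vectors in $n+2$ dimensions, as in Wald's paper. Denote by $\Theta^{(k)}$ the $2\times2$ matrix of sums of squares and products of their first $k$ coordinates. It is well known that $\Theta^{(p)}$ has the matrix beta density

$$w(M)=\frac{n!}{4\pi\,(p-2)!\,(n-p)!}\,|M|^{(p-3)/2}\,|I-M|^{\beta},\qquad \beta=\frac{n-p-1}{2},\tag{5}$$

on $\mathfrak M$. We put $\Theta=\Theta^{(n_1)}$. For every orthogonal $O$, the matrices $O\Theta O'$ and $\Theta$ have the same distribution.

Write $k^{(r)}=k(k-1)\cdots(k-r+1)$, with $k^{(0)}=1$, and let $e_r$ be the $r$-th elementary symmetric function. For a subset $J$ of $\{1,\dots,p\}$ with $s\le2$ elements, put $c_J=0$ if $s>n_1$, and otherwise

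$$c_J=\frac{1}{n^{(p)}}\prod_{j\in J}(\lambda_j-1)\sum_{r=0}^{p-s}(n_1-s)^{(p-s-r)}\,n_2^{(r)}\,e_r(\lambda_j:j\notin J).\tag{6}$$

For $2\times2$ matrices $B_1,B_2\ge0$ with $B_1+B_2>0$, let

$$H_j=B_1+\lambda_jB_2+C_j,\qquad Q_j=B_1\big(H_j^{-1}-H_j^{-1}\alpha_j\alpha_j'H_j^{-1}\big),\tag{7}$$

and define the elementary function

$$\begin{aligned}\Psi(B_1,B_2)={}&\prod_{j=1}^p|H_j|^{-1/2}e^{-\frac12\alpha_j'H_j^{-1}\alpha_j}\\ &\times\Big\{c_\emptyset+\sum_jc_{\{j\}}\operatorname{tr}Q_j+\sum_{j<l}c_{\{j,l\}}\big(\operatorname{tr}Q_j\operatorname{tr}Q_l-\operatorname{tr}Q_jQ_l\big)\Big\}.\end{aligned}\tag{8}$$

For a nonsingular matrix $L$, the substitution

$$(B_1,B_2,C_j,\alpha_j)\to(LB_1L',\,LB_2L',\,LC_jL',\,L\alpha_j)\tag{9}$$

changes $Q_j$ into $LQ_jL^{-1}$. It therefore multiplies $\Psi$ by $|LL'|^{-p/2}$.

For $0<M<I$ put $P=M^{1/2}$ and $R=(I-M)^{1/2}$. Let $\psi(M,\Theta)$ be the value of (8) when $B_1,B_2,C_j,\alpha_j$ are replaced respectively by

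$$P\Theta P',\qquad P(I-\Theta)P',\qquad RC_jR',\qquad R\alpha_j.\tag{10}$$

Finally let $h_0(M)=E\,\psi(M,\Theta)$, the expectation being taken over $\Theta$ with $M$ fixed.

LEMMA 1. *Let $\tilde A_k\sim\mathcal W_p(n_k,\Omega_k)$ $(k=1,2)$ be independent, with $\Omega_k>0$. Let $\mathcal L$ be the linear functional on polynomials that takes $t_1^it_2^r$ to $n_1^{(i)}n_2^{(r)}$. Then*

$$E|\tilde A_1+\tilde A_2|=\mathcal L\,|t_1\Omega_1+t_2\Omega_2|.\tag{11}$$

PROOF. A congruence multiplies both sides by the same factor, so we may take $\Omega_1=I$ and $\Omega_2=\operatorname{diag}(\omega_1,\dots,\omega_p)$. By the Cauchy–Binet formula, $|\tilde A_1+\tilde A_2|$ is the sum of the squared determinants formed from $p$ of the $n$ underlying normal vectors.

For a matrix with independent centered entries, the expected square of the determinant is the permanent of the matrix of variances. If $r$ of the vectors belong to the second group, this permanent is $(p-r)!\,r!\,e_r(\omega_1,\dots,\omega_p)$. There are $\binom{n_1}{p-r}\binom{n_2}{r}$ such choices. The total is $\sum_rn_1^{(p-r)}n_2^{(r)}e_r(\omega_1,\dots,\omega_p)$, which proves Lemma 1.

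Let $\Xi$ be a real $p\times2$ matrix with rows $\xi_j'$, and let $\Xi_J$ consist of the rows with $j\in J$. With an empty determinant counted as 1, put

$$\Phi(\Xi,B_1,B_2)=e^{-\frac12\sum_j\xi_j'(B_1+\lambda_jB_2)\xi_j}\sum_Jc_J\,|\Xi_JB_1\Xi_J'|.\tag{12}$$

LEMMA 2. *Let $T>0$ be a $2\times2$ matrix, and let $B_1\sim\mathcal W_2(n_1,T^{-1})$ and $B_2\sim\mathcal W_2(n_2+2,T^{-1})$ be independent. Then for every $\Xi$*

$$E\Big[|A|\,e^{-\frac12\operatorname{tr}T^{-1}\Xi'A\Xi}\Big]=n^{(p)}\,E\,\Phi(\Xi,B_1,B_2).\tag{13}$$

PROOF. We use a rule that follows at once from the density of the underlying normal vectors. If the distribution $\mathcal W(k,\Omega)$ of a matrix $B$ is weighted by $e^{-\frac12\operatorname{tr}KB}$, with $K\ge0$, the result is $|I+\Omega K|^{-k/2}$ times the distribution $\mathcal W(k,(\Omega^{-1}+K)^{-1})$.

Put $K=\Xi T^{-1}\Xi'$ and $T_1=T+\Xi'\Xi$. By this rule and Lemma 1, the left side of (13) equals

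$$|I+K|^{-n_1/2}\,|I+\Lambda K|^{-n_2/2}\ \mathcal L\,\big|t_1(I+K)^{-1}+t_2(\Lambda^{-1}+K)^{-1}\big|.$$

Since $K(I+K)^{-1}=\Xi T_1^{-1}\Xi'$, we have

$$(I+\Lambda K)\big[t_1(I+K)^{-1}+t_2(\Lambda^{-1}+K)^{-1}\big]=t_1I+t_2\Lambda+t_1(\Lambda-I)\,\Xi T_1^{-1}\Xi'.$$

The right side is a diagonal matrix plus a matrix of rank at most two. Expansion in principal minors gives its determinant as

$$\sum_Jt_1^{s}\,|\Xi_JT_1^{-1}\Xi_J'|\prod_{j\in J}(\lambda_j-1)\prod_{j\notin J}(t_1+t_2\lambda_j),$$

where $s\le2$ is the number of elements of $J$. Apply $\mathcal L$ and use $n_1^{(p-r)}=n_1^{(s)}(n_1-s)^{(p-s-r)}$. The left side of (13) becomes

$$n^{(p)}\,|I+K|^{-n_1/2}\,|I+\Lambda K|^{-(n_2+2)/2}\sum_Jc_J\,n_1^{(s)}\,|\Xi_JT_1^{-1}\Xi_J'|.\tag{14}$$

On the right side of (13), the exponent in $\Phi$ is $-\frac12\operatorname{tr}(B_1\Xi'\Xi+B_2\Xi'\Lambda\Xi)$. The same rule produces the two determinant factors in front of the sum in (14), because

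$$|I+T^{-1}\Xi'\Xi|=|I+K|,\qquad |I+T^{-1}\Xi'\Lambda\Xi|=|I+\Lambda K|.$$

It also changes the distribution of $B_1$ into $\mathcal W_2(n_1,T_1^{-1})$. Under this distribution $EB_1=n_1T_1^{-1}$ and $E|B_1|=n_1^{(2)}|T_1|^{-1}$, so that $E|\Xi_JB_1\Xi_J'|=n_1^{(s)}|\Xi_JT_1^{-1}\Xi_J'|$. Hence the right side of (13) also equals (14), and Lemma 2 is proved.

LEMMA 3. *With $T,B_1,B_2$ as in Lemma 2, the variate $\Psi(B_1,B_2)$ is integrable, and*

$$E\,e^{-\frac12\operatorname{tr}TF}=n^{(p)}\,|T|^{-p/2}\,E\,\Psi(B_1,B_2).\tag{15}$$

PROOF. For fixed $A$ and $X$, the formula for a normal characteristic function gives

$$e^{-\frac12\operatorname{tr}TF}=(2\pi)^{-p}\,|T|^{-p/2}\int|A|\,e^{-\frac12\operatorname{tr}T^{-1}\Xi'A\Xi}\,e^{i\operatorname{tr}X'\Xi}\,d\Xi.$$

The integral of the modulus of the integrand does not depend on $A$ or $X$, so we may take expectations under the integral sign. By Lemma 2,

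$$E\,e^{-\frac12\operatorname{tr}TF}=n^{(p)}|T|^{-p/2}(2\pi)^{-p}\int\chi(\Xi)\,E\,\Phi(\Xi,B_1,B_2)\,d\Xi,$$

where $\chi(\Xi)=\prod_j\exp(i\alpha_j'\xi_j-\frac12\xi_j'C_j\xi_j)$.

Let $Y=B_1+B_2$. We have $B_1+\lambda_jB_2\ge\min(1,\lambda_j)Y$ and $0\le|\Xi_JB_1\Xi_J'|\le\prod_{j\in J}\xi_j'Y\xi_j$. Hence the integral of the modulus of $\Phi$ over $\Xi$ is at most a constant times $|Y|^{-p/2}$. This has a finite mean, since $Y\sim\mathcal W_2(n+2,T^{-1})$ and $p\le n$. We may therefore integrate over $\Xi$ first, and it remains to show that

$$(2\pi)^{-p}\int\chi(\Xi)\,\Phi(\Xi,B_1,B_2)\,d\Xi=\Psi(B_1,B_2).\tag{16}$$

The complex weight $(2\pi)^{-1}\exp(i\alpha_j'\xi_j-\frac12\xi_j'H_j\xi_j)$ has total mass $|H_j|^{-1/2}\exp(-\frac12\alpha_j'H_j^{-1}\alpha_j)$. After division by this mass, it gives $\xi_j\xi_j'$ the mean $H_j^{-1}-H_j^{-1}\alpha_j\alpha_j'H_j^{-1}$. For $J=\{j\}$ and $J=\{j,l\}$, the determinants in (12) are respectively

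$$\operatorname{tr}B_1\xi_j\xi_j'\qquad\text{and}\qquad\operatorname{tr}(B_1\xi_j\xi_j')\operatorname{tr}(B_1\xi_l\xi_l')-\operatorname{tr}(B_1\xi_j\xi_j'B_1\xi_l\xi_l').$$

These are linear in each matrix $\xi_j\xi_j'$ that occurs. Integration row by row gives (16) and proves Lemma 3.

To invert (15) we use the measures of Riesz. For $k\ge1$, let $\rho_k$ be the image of the measure $(2\pi)^{-k}dG$ on real $k\times2$ matrices under the map $G\mapsto G'G$. Let $\rho_0$ be the unit mass at the origin. Then $\int e^{-\frac12\operatorname{tr}TY}\rho_k(dY)=|T|^{-k/2}$. For $k\ge2$, Wishart's formula shows that $\rho_k$ has the density

$$\rho_k(Y)=\frac{|Y|_+^{(k-3)/2}}{4\pi\,(k-2)!}.\tag{17}$$

Here $|Y|_+^\gamma$ means $|Y|^\gamma$ if $Y>0$, and zero otherwise. With $\partial_i=\partial/\partial m_i$, define

$$\Box=4\partial_1\partial_2-\partial_3^2,\qquad \mathcal D_k=1+\frac2k\sum_{i=1}^3m_i\partial_i+\frac{m_1m_2-m_3^2}{k(k-1)}\,\Box\qquad(k\ge2).\tag{18}$$

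The next lemma is classical.

LEMMA 4. *For $k,l\ge0$ we have $\rho_k*\rho_l=\rho_{k+l}$, and $\Box\rho_{k+2}=\rho_k$ in the sense of distributions. If $k\ge2$ and $f$ is smooth on an open set of positive definite matrices, then on that set*

$$\Box(f\rho_{k+2})=(\mathcal D_kf)\,\rho_k.\tag{19}$$

PROOF. Since $\Box e^{-\frac12\operatorname{tr}TM}=|T|\,e^{-\frac12\operatorname{tr}TM}$, the first two statements follow from the uniqueness of the Laplace transform for tempered distributions supported in the cone $M\ge0$. Direct differentiation gives

$$\Box(|M|^\gamma f)=|M|^{\gamma-1}\Big[2\gamma(2\gamma+1)f+4\gamma\sum_im_i\partial_if+|M|\,\Box f\Big].$$

Taking $\gamma=(k-1)/2$ and using (17), we obtain (19).

LEMMA 5. *For almost all $Y>0$, and any $L$ with $LL'=Y$,*

$$E\,|Y-F|_+^{\beta}=|Y|^{(n-1)/2}\,E\,\Psi\big(L\Theta L',\,L(I-\Theta)L'\big).\tag{20}$$

*For almost all $Z$ with $0<Z<I$,*

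$$E\Big[|I-M|^{-\beta}\,|Z-M|_+^{\beta}\Big]=|Z|^{(n-1)/2}\,h_0(Z).\tag{21}$$

PROOF. Denote the expectation on the right of (20) by $\bar\Psi(Y)$. By the orthogonal invariance of $\Theta$, it does not depend on the choice of $L$.

Let $G$ have $n+2$ independent rows with distribution $N_2(0,T^{-1})$. Form $B_1$ from its first $n_1$ rows and $B_2$ from the others. Then $Y=G'G$ has the distribution $|T|^{(n+2)/2}e^{-\frac12\operatorname{tr}TY}\rho_{n+2}(dY)$. The columns of $GY^{-1/2}$ are a uniform orthonormal pair, independent of $Y$. Thus (15) reads

$$|T|^{-(n+2-p)/2}\,E\,e^{-\frac12\operatorname{tr}TF}=n^{(p)}\int e^{-\frac12\operatorname{tr}TY}\,\bar\Psi(Y)\,\rho_{n+2}(dY),$$

and the integral converges absolutely for every $T>0$. The left side is the Laplace transform of the convolution of the distribution of $F$ with $\rho_{n+2-p}$. This convolution therefore equals $n^{(p)}\bar\Psi\rho_{n+2}$. Comparing densities by (17), and using $n^{(p)}=n!/(n-p)!$, we obtain (20).

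Now put $Y=(I-Z)^{-1}-I$ and $L=(I-Z)^{-1/2}Z^{1/2}$. The map $Z\mapsto Y$ is a diffeomorphism of $0<Z<I$ onto $Y>0$. By (9), $\bar\Psi(Y)=|I-Z|^{p/2}h_0(Z)$. Moreover,

$$Y-F=(I-Z)^{-1}-(I-M)^{-1}=(I-Z)^{-1}(Z-M)(I-M)^{-1},$$

and this matrix is positive definite exactly when $Z>M$. On substitution in (20) the powers of $|I-Z|$ cancel, since $\beta=(n-1)/2-p/2$. This gives (21) and proves Lemma 5.

**5. The exact sampling distribution of the statistic V.** We again assume that every $C_j$ is positive definite. The formulas defining $\psi$ and $h_0$ then make sense on the whole of $\mathfrak M$. If $n-p$ is even, put $h=h_0$. If $n-p$ is odd, put

$$h(M)=\frac{n+1}{2\pi}\int_{\eta'\eta<1}h_0\big(M-M^{1/2}\eta\eta'M^{1/2}\big)\,(1-\eta'\eta)^{(n-1)/2}\,d\eta,\tag{22}$$

where $\eta$ ranges over the unit disc of the plane. The weight in (22) has total mass 1.

Let $a$ and $b$ be the least and the greatest among the numbers $1,\lambda_1,\dots,\lambda_p$ and the eigenvalues of $C_1,\dots,C_p$. Put

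$$\kappa=\frac ba,\qquad\omega=\frac1a\sum_j\alpha_j'\alpha_j,\qquad\Gamma_0=16\,\kappa^2(p+3\omega)^2(2\kappa)^pe^{3\omega/2}.\tag{23}$$

For a function $f$, let $\|f\|$ denote its maximum modulus on $\mathfrak M$.

LEMMA 6. *There are real polynomials $g_\ell(m_1,m_2,m_3)$, of degree at most $\ell+2$, such that on $\mathfrak M$*

$$h=\sum_{\ell=0}^\infty g_\ell,\qquad\|g_\ell\|\le\Gamma_0\,e^{-\ell/(3\kappa)}.\tag{24}$$

PROOF. We first treat $h_0$. After the substitution (10), $aI\le H_j\le bI$, because $PP'+RR'=I$. Write $H_j=b(I-\Delta_j)$, so that $0\le\Delta_j\le(1-1/\kappa)I$. Define $\psi_\zeta$ by replacing, in the formula for $\psi$,

$$H_j\ \text{ by }\ b(I-\zeta\Delta_j),\qquad R\alpha_j\alpha_j'R'\ \text{ by }\ \zeta R\alpha_j\alpha_j'R'.$$

The second replacement is made in the exponential as well as in $Q_j$. Then $\psi_1=\psi$.

Let $\zeta$ be complex with modulus at most $1+1/(2\kappa)$, which is at most $3/2$. The eigenvalues of $I-\zeta\Delta_j$ have real part at least $1/(2\kappa)$. Hence $\psi_\zeta$ is analytic on this disc, with principal square roots of the eigenvalues. Put $\omega_j=\alpha_j'\alpha_j/a$. We have the following bounds.

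- The operator norm of $H_j^{-1}$ and the modulus of $|H_j|^{-1/2}$ are at most $2/a$.
- The $j$-th exponential has modulus at most $e^{3\omega_j/2}$.
- The operator norm of $Q_j$ is at most $(2/a)(1+3\omega_j)\le2\kappa(1+3\omega_j)$.
- The modulus of $c_J$ is at most $b^p$. Indeed $e_r\le\binom{p-s}{r}b^{p-s}$ in (6), and Vandermonde's identity gives $\sum_r\binom{p-s}{r}(n_1-s)^{(p-s-r)}n_2^{(r)}=(n-s)^{(p-s)}\le n^{(p)}$.

With $\sigma=2\kappa(p+3\omega)\ge4$, the modulus of $\psi_\zeta$ is therefore at most

$$(2\kappa)^pe^{3\omega/2}(1+2\sigma+3\sigma^2)\le\Gamma_0.$$

Since $\log(1+1/(2\kappa))\ge1/(3\kappa)$, Cauchy's inequality bounds the coefficient of $\zeta^\ell$ by $\Gamma_0e^{-\ell/(3\kappa)}$. The expected values of these coefficients have the same bound, and their sum is $h_0$.

To see that they are polynomials in $M$, let $P$ and $R$ in (10) be arbitrary real $2\times2$ matrices. Each power of $\zeta$ carries a factor of degree at most 2 in $(P,R)$, and apart from these factors $B_1$ occurs at most twice. The expected coefficient of $\zeta^\ell$ is thus a polynomial $f(P,R)$ of degree at most $2\ell+4$. For orthogonal $O$, the invariance of $\Theta$ and the rule (9) give

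$$f(PO,R)=f(P,R)=f(OP,OR).$$

By the first fundamental theorem for the orthogonal group,[12] a polynomial in several vectors that is invariant under simultaneous orthogonal transformations is a polynomial in their inner products. Hence $f(P,R)=f_1(PP',R)$ for a polynomial $f_1$. The identity $f_1(OYO',OR)=f_1(Y,R)$ holds for $Y>0$, and therefore for all symmetric $Y$.

It follows that $f_1(I-RR',R)$ is invariant under $R\to OR$. Its degree is at most $2\ell+4$. By the same theorem it equals $f_2(R'R)$, where $f_2$ has degree at most $\ell+2$. For $P=M^{1/2}$ and $R=(I-M)^{1/2}$ we get $f(P,R)=f_2(I-M)$. This proves the lemma for even $n-p$.

For odd $n-p$, apply the average (22) to each term. It does not increase the norm. For a polynomial $g$, the average of $g(P(I-\eta\eta')P')$ is a polynomial in $P$ that is invariant under $P\to PO$. It is therefore a polynomial in $M=PP'$, of degree no greater than that of $g$. Lemma 6 is proved.

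[12] H. Weyl, *The Classical Groups*, Princeton, 1939, Chapter II.

LEMMA 7. *If $f$ is a real polynomial of degree at most $d$, where $d\ge1$, then $\|\partial_if\|\le4d^2\|f\|$. For $k\ge2$, the polynomial $\mathcal D_kf$ has degree at most $d$, and $\|\mathcal D_kf\|\le(3d)^4\|f\|$.*

PROOF. By A. A. Markov's inequality, the derivative of a polynomial of degree $d$ on $[0,1]$ is bounded by $2d^2$ times the maximum modulus of the polynomial. Applied on the segment joining two points $M,Z$ of $\mathfrak M$, it bounds the modulus of $\nabla f(M)\cdot(Z-M)$ by $2d^2\|f\|$.

Each coordinate unit vector is a difference of two points of $\mathfrak M$. For the third, take the points with $m_1=m_2=\frac12$ and $m_3=\pm\frac12$. This gives the first assertion, and hence $\|\Box f\|\le80d^4\|f\|$. Taking $Z=0$ gives $\|\sum m_i\partial_if\|\le2d^2\|f\|$. Thus $\|\mathcal D_kf\|\le(1+2d^2+40d^4)\|f\|$. The assertion about the degree is clear from (18), and Lemma 7 follows.

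By Lemmas 6 and 7, the series (24) converges uniformly after any number of termwise differentiations. In particular $h$ is smooth in the interior of $\mathfrak M$. We can now prove the principal result.

THEOREM 1. *Let $A$ be given by (2), with $n_1,n_2\ge1$, $2\le p\le n$ and arbitrary $\lambda_j>0$. Let $X$ be independent of $A$ and have independent normal rows, with arbitrary means $\alpha_j'$ and positive definite covariance matrices $C_j$. Then $V$ is given by (4), and $(m_1,m_2,m_3)$ has on $\mathfrak M$ the density $w(M)\,r(M)$, where $w$ is the function (5) and*

$$r=\mathcal D_p\,\mathcal D_{p+2}\cdots\mathcal D_{p+2q-2}\,h,\qquad q=\Big\lceil\frac{n+2-p}{2}\Big\rceil.\tag{25}$$

*Here $h=h_0=E\,\psi(\cdot,\Theta)$ if $n-p$ is even, and $h$ is given by (22) if $n-p$ is odd. In particular this gives the distributions of $U$ and $W$, for $z$ drawn from either population and for all positive definite $\Sigma_1,\Sigma_2$.*

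PROOF. Let $\tau$ be the distribution of $M$ weighted by $|I-M|^{-\beta}$. Let $\mathcal O$ be the open set of all symmetric matrices $Z<I$.

If $Z$ ranges over a compact subset of $\mathcal O$, the matrices $M$ with $0\le M\le Z$ remain in a compact subset of $\mathcal O$, on which the weight is bounded. Locally in $\mathcal O$, the convolution $\tau*\rho_k$ therefore involves only a finite, compactly supported part of $\tau$. Thus the rules of Lemma 4 apply to it on $\mathcal O$.

By (17) and (21),

$$\tau*\rho_{n+2-p}=n^{(p)}\,h_0\,\rho_{n+2}\quad\text{on }\mathcal O.\tag{26}$$

Both sides have densities, and both densities vanish unless $Z>0$.

If $n-p$ is odd, we convolve (26) with $\rho_1$. This uses only points of $\mathcal O$, since $Z-\xi\xi'<I$ whenever $Z<I$. For $0<Z<I$, the substitution $\xi=Z^{1/2}\eta$ gives

$$\frac1{2\pi}\int_{\xi\xi'<Z}h_0(Z-\xi\xi')\,\frac{|Z-\xi\xi'|^{(n-1)/2}}{4\pi\,n!}\,d\xi=h(Z)\,\frac{|Z|^{n/2}}{4\pi\,(n+1)!}=h(Z)\,\rho_{n+3}(Z).$$

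Hence, for either parity of $n-p$,

$$\tau*\rho_{2q}=n^{(p)}\,h\,\rho_{p+2q}\quad\text{on }\mathcal O.$$

Apply $\Box^q$. The left side becomes $\tau$. In the interior of $\mathfrak M$, the right side becomes $n^{(p)}r\rho_p$, by $q$ applications of (19). Since $M$ lies in this interior with probability one, its density is $n^{(p)}|I-M|^\beta\rho_p(M)\,r(M)=w(M)\,r(M)$. This proves Theorem 1.

**6. Approximation of the distribution and some special cases.** The averages in Theorem 1 can be replaced by finite sums. With the polynomials constructed in Lemma 6, put

$$r_d=\mathcal D_p\,\mathcal D_{p+2}\cdots\mathcal D_{p+2q-2}\,(g_0+\cdots+g_d).\tag{27}$$

THEOREM 2. *Under the assumptions of Theorem 1, $r_d$ is a polynomial of degree at most $d+2$, and*

$$\|r-r_d\|\le\epsilon_d=9\kappa\,\Gamma_0\,(27q\kappa)^{4q}\,e^{-d/(6\kappa)}.\tag{28}$$

*Consequently $\Pr(M\in\mathcal E)$ differs from $\int_{\mathcal E}w\,r_d$ by at most $\epsilon_d$, for every Borel set $\mathcal E\subset\mathfrak M$. For $0<\epsilon\le\frac12$, the inequality $\epsilon_d\le\epsilon$ holds with*

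$$d=O\big(\kappa\,[\,n\log(n\kappa)+\omega+\log(1/\epsilon)\,]\big),$$

*the implied constant being absolute. The coefficients of $r_d$ can be computed from $b$ and the $\lambda_j,\alpha_j,C_j$ by a number of arithmetic operations bounded by a fixed polynomial in $n$ and $d$.*

PROOF. By Lemmas 6 and 7,

$$\|r-r_d\|\le\Gamma_0\sum_{\ell>d}(3\ell+6)^{4q}\,e^{-\ell/(3\kappa)}.$$

The maximum of $(3x)^{4q}e^{-x/(6\kappa)}$ over $x>0$ is $(72q\kappa/e)^{4q}\le(27q\kappa)^{4q}$. Use this with $x=\ell+2$, together with $\sum_{\ell>d}e^{-\ell/(6\kappa)}\le6\kappa\,e^{-d/(6\kappa)}$ and $6e^{1/3}<9$. This gives (28). The statement on probabilities follows because $w$ is a probability density. The bound on $d$ follows from (23) and $q\le n$.

For the computation we need the moments of $\Theta^{(k)}$, $1\le k\le n$. Split $u$ into its first $k$ and its remaining coordinates, as $u=(\sqrt{\theta_1}\,\hat u_1,\sqrt{1-\theta_1}\,\hat u_2)$ with unit vectors $\hat u_1,\hat u_2$. Given $u$, the vector $v$ is uniform on the unit sphere orthogonal to $u$. Let $\gamma$ be its component along $(\sqrt{1-\theta_1}\,\hat u_1,-\sqrt{\theta_1}\,\hat u_2)$. Let $\delta$ be the squared length of its projection on the part of the first block orthogonal to $\hat u_1$. The entries of $\Theta^{(k)}$ are then

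$$\theta_1,\qquad\theta_2=(1-\theta_1)\gamma^2+\delta,\qquad\theta_3=\gamma\sqrt{\theta_1(1-\theta_1)}.\tag{29}$$

Here $\theta_1$ has the beta distribution with parameters $\frac k2,\frac{n+2-k}2$. Independently of it, $(\gamma^2,\delta,1-\gamma^2-\delta)$ has the Dirichlet distribution with parameters $\frac12,\frac{k-1}2,\frac{n+1-k}2$, with $\delta=0$ if $k=1$. The sign of $\gamma$ is symmetric and independent of these variates. By the binomial theorem, each moment of order $O(d)$ is a sum of $O(d)$ explicit rational numbers. The moments of $\eta$ in (22) either vanish or are Dirichlet moments.

Now carry out the construction of Lemma 6 with power series truncated after $\zeta^d$. Their coefficients are polynomials of degree $O(d+1)$ in the eleven entries of $P,R,\Theta$, so each has polynomially many terms. The $c_J$ take $O(p^4)$ operations. Each inverse, inverse square root and exponential takes $O(d+1)$ multiplications of series, and (8) takes $O(p^2)$ more.

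Expectations are then taken monomial by monomial. The passages from $f$ to $f_1$ and $f_2$, and the corresponding passage for (22), amount to solving linear systems of polynomial size. Finally, each of the $q$ operators in (27) acts on a polynomial in three variables of degree at most $d+2$. This proves Theorem 2.

The count refers to exact arithmetic on real numbers. No attempt has been made to lower its degree or to study rounding errors.

COROLLARY. *In the setting of section 2, let $\kappa_0$ be the ratio of the greatest to the least of $1,\lambda_1,\dots,\lambda_p$, and let $\Delta^2=(\nu-\mu)'\Sigma_1^{-1}(\nu-\mu)$. Consider the rule that assigns $z$ to $\pi_2$ when $W>0$. Given the $\lambda_j$, the coordinates of $\nu-\mu$ in the basis of (2) and the constant $\sqrt\pi$, both error probabilities can be computed to within $\epsilon$ by a number of arithmetic operations polynomial in $n,\kappa_0,\Delta^2$ and $\log(1/\epsilon)$.*

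PROOF. Take $X=\big(z-\frac12(\bar x+\bar y),\ c(\bar y-\bar x)\big)$ with $c=\sqrt{N_1N_2/(N_1+N_2)}\ge1$. Then $W>0$ exactly when $m_3>0$.

If $\lambda_j=1$, the diagonal entries of $C_j$ are $1+1/(4c^2)$ and $1$, and the other entry has modulus at most $1/(2c)$. Its eigenvalues then lie in $[\frac12,2]$. In general, $C_j$ lies between $\min(1,\lambda_j)$ and $\max(1,\lambda_j)$ times this matrix. The proofs above use $a$ and $b$ only as lower and upper bounds, so we may take $a=\frac12\min(1,\lambda_1,\dots,\lambda_p)$ and $b=2\max(1,\lambda_1,\dots,\lambda_p)$. Thus $\kappa=4\kappa_0$ and $\omega\le\kappa(\frac14+c^2)\Delta^2$.

By (29) with $k=p$, the integral of $w$ times a monomial over the set $m_3>0$ is a sum of $O(d)$ products of beta and Dirichlet integrals whose parameters are multiples of $\frac12$. The corollary now follows from Theorem 2.

For a single quadratic form, the inversion requires derivatives in one variable only.

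THEOREM 3. *Let $A$ be as in Theorem 1. Let $y$ be independent of $A$ and have independent normal coordinates with means $\delta_j$ and variances $\gamma_j>0$. Put $D=y'A^{-1}y$. For $t>0$, let $g(t)$ be the value of $E\,\Psi(\Theta,I-\Theta)$ when $\alpha_j=(0,\delta_j/\sqrt t)'$ and $C_j=\operatorname{diag}(0,\gamma_j/t)$. Then*

$$\Pr(D\le t)=\begin{cases}\dfrac1{\beta!}\Big(\dfrac d{dt}\Big)^{\beta}\big[t^\beta g(t)\big],&n-p\text{ odd},\\[2ex]\dfrac1{\sqrt\pi\,\Gamma(\beta+1)}\Big(\dfrac d{dt}\Big)^{\beta+\frac12}\displaystyle\int_0^t\frac{s^\beta g(s)}{\sqrt{t-s}}\,ds,&n-p\text{ even}.\end{cases}\tag{30}$$

PROOF. Apply (20) to $X=(0,y)$, as is permitted in section 4. Choose $L$ lower triangular with positive diagonal, and write $L_{22}=\sqrt t$. Then $L^{-1}(0,1)'=(0,1/\sqrt t)'$.

The left side of (20) is $|Y|^\beta E(1-D/t)_+^\beta$, and by (9) the right side is $|Y|^\beta g(t)$. Hence $E(t-D)_+^\beta=t^\beta g(t)$ for almost all $t>0$.

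The variate $D$ has no atoms. Thus, for an integer $k\ge0$, the function $E(t-D)_+^k$ has the continuous $k$-th derivative $k!\Pr(D\le t)$. Since $g$ is continuous, this settles the case of odd $n-p$. For even $n-p$, Tonelli's theorem shows that the integral in (30) equals

$$\frac{\sqrt\pi\,\Gamma(\beta+1)}{\Gamma(\beta+\frac32)}\,E(t-D)_+^{\beta+1/2},$$

and we take $k=\beta+\frac12$. Theorem 3 is proved.

With $y=\bar y-\bar x$, the variate $nD$ is the squared sample Mahalanobis distance. The theorem also applies to the Behrens–Fisher statistic $(\bar y-\bar x)'(S_1/N_1+S_2/N_2)^{-1}(\bar y-\bar x)$, where $S_1,S_2$ are the separate sample covariance matrices. Indeed $S_k/N_k\sim\mathcal W_p(n_k,\Sigma_k/(n_kN_k))$, and a transformation that diagonalizes these two scale matrices also diagonalizes the covariance matrix of $\bar y-\bar x$. Both the null and the non-null distributions are thus obtained.

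Finally, suppose that $\lambda_j=1$ and $C_j=I$, as in Wald's theorem. Then $c_\emptyset=1$, the other $c_J$ vanish, and $H_j=I$ after the substitution (10). The matrix $\Theta$ drops out, leaving

$$h_0(M)=\exp\Big(-\tfrac12\sum_j\alpha_j'(I-M)\alpha_j\Big).$$

In this case (25) is another form of the known density described in section 3. For even $n-p$ it exhibits $r$ as this exponential times a polynomial, which is the elementary case noticed by Wald. If all the $\alpha_j$ vanish, then $r=1$ for either parity, and the density reduces to (5).
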